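\documentclass[journal]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Bell}{\boldsymbol{\ell}}
\newcommand{\ind}[1]{\mathbf{1}_{\{#1\}}}
\newcommand{\Thcmm}{T_{\mathsf{HCMM}}}
\newcommand{\Topt}{T_{\mathsf{OPT}}}

\begin{document}

\title{A Short Proof of the Asymptotic Optimality of HCMM over Heterogeneous Clusters}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a cluster whose machines differ in speed, coding protects a matrix-vector multiplication against stragglers, but one must still decide how many coded rows each machine receives. Reisizadeh, Prakash, Pedarsani and Avestimehr proposed the \emph{Heterogeneous Coded Matrix Multiplication (HCMM)} allocation and showed that its expected completion time is asymptotically optimal. In this paper, we give a short proof of their theorem in its original setting: $n$ independent workers with shifted exponential or shifted Weibull run-times, parameters bounded away from zero and infinity, $\Theta(n)$ rows, and real-valued loads. The main step is a leave-one-out argument that bounds the expected completion time of \emph{every} allocation from below, for \emph{every} cluster size. It uses no concentration inequality, no Taylor expansion and no information about the optimal loads. The matching upper bound takes one application each of the Cauchy--Schwarz and Hoeffding inequalities. Furthermore, under the same assumptions, we prove asymptotic optimality for the closed-form loads by which HCMM is implemented.
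\end{abstract}

\begin{IEEEkeywords}
Coded computation, heterogeneous clusters, load allocation, leave-one-out argument.
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{A}{computation} that is split among many machines ends only when the slowest of them responds. Coding removes this bottleneck for matrix-vector multiplication. The workers hold linear combinations of the rows of the matrix, and the master decodes as soon as enough results have arrived. Lee \emph{et al.}~\cite{lee} introduced this approach for identical workers, where the completion time is an order statistic of i.i.d.\ random variables.

In a heterogeneous cluster, the workers should receive unequal loads, and the expected completion time has no convenient formula. Reisizadeh, Prakash, Pedarsani and Avestimehr~\cite{hcmm} proposed to maximize instead the expected number of results returned by a deadline. Their main theorem states that the resulting allocation, HCMM, is asymptotically optimal for the original objective. To bound the optimum from below, they expand the expected return of the unknown optimal allocation to first order in time and apply McDiarmid's inequality. Both steps use the claim that all optimal loads are of constant order, which is argued in a footnote. To bound the time of HCMM from above, they locate the deadline by a second concentration estimate, condition on three events, and evaluate a tail integral for each run-time model.

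Several later works revisit the problem. In~\cite{kim}, the authors give a simpler analysis for clusters made of large groups of identical workers, with equal loads inside each group. It proceeds through a balancing argument, a convex program and the central limit theorem for order statistics. The work in~\cite{wang} carries the formulation of~\cite{hcmm} over to workers that return results in batches, and~\cite{sun} treats several masters and communication delays. A lower bound of the form ``work divided by total speed'' appears in~\cite{attia}, for a different model in which workers exchange unfinished work.

We now describe the idea of our proof. Whatever its load, worker $i$ returns on average at most $s_i t$ results by a fixed time $t$, where $s_i$ depends only on the machine. We would like to substitute the completion time for $t$, as in Wald's identity~\cite{wald}, but the completion time depends on worker $i$. We therefore pretend that worker $i$ has answered at time zero. The modified completion time is independent of that worker and is no larger than the true one. Moreover, the two are equal whenever the worker really does answer before the job ends. This accounts for all results except those of the one worker that ends the job, whose load is at most a constant times the completion time. Summing over the workers gives the lower bound.

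This device is known in the sampling literature. It underlies the analysis of priority sampling by Duffield, Lund and Thorup~\cite{dlt}, and our modified completion time is a \emph{recalibrated threshold} in the sense of Ting~\cite{ting}. We are not aware of an earlier application to coded computation. The HCMM scheme and the fixed-time bound $s_i t$ come from~\cite{hcmm}. Our upper bound also keeps two ideas of~\cite{hcmm}: the return of HCMM is concentrated, and a missed deadline costs at most the time of the slowest worker. Here the Cauchy--Schwarz inequality replaces the conditioning and the tail integrals.

\textbf{Notation.} We write $[n]=\{1,\dots,n\}$, and $\ind{\cdot}$ for an indicator. Logarithms are natural. Asymptotic notation refers to $n\to\infty$ and is uniform over the workers.

\section{Problem Formulation and Main Results}

In this section, we recall the model of~\cite{hcmm} and then state three theorems.

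\subsection{Computation Model}
A master wants to compute $\mathbf{A}\mathbf{x}$, where $\mathbf{A}$ has $r\ge1$ rows. Worker $i\in[n]$ stores $\ell_i$ coded rows and computes their inner products with $\mathbf{x}$. Any $r$ inner products suffice for decoding. As in the analysis of~\cite{hcmm}, the load allocation $\Bell=(\ell_1,\dots,\ell_n)$ ranges over non-negative real vectors.

\subsection{Network Model}
Worker $i$ delivers all of its results at time $T_i=\ell_iY_i$. The times per row $Y_1,\dots,Y_n$ are independent, and $Y_i$ has the shifted Weibull distribution function
\begin{equation}\label{eq:model}
F_i(y)=1-e^{-(\mu_i(y-a_i))^{\alpha_i}},\qquad y\ge a_i,
\end{equation}
where $a_i,\mu_i,\alpha_i>0$. The shifted exponential model is the case $\alpha_i=1$. The return of worker $i$ and the \emph{aggregate return} at time $t\geq 0$ are
\[
X_i(t)=\ell_i\ind{T_i\le t},\qquad X(t)=\sum_{i=1}^nX_i(t).
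\]

\subsection{Problem Formulation}
The completion time of an allocation is
\[
T(\Bell)=\min\{t\ge0: X(t)\ge r\},
\]
with $T(\Bell)=\infty$ if $\sum_i\ell_i<r$. The problem is
\[
\mathcal{P}_{\mathrm{main}}:\quad \underset{\Bell}{\text{minimize}}\quad \E[T(\Bell)].
\]
We denote the infimum by $\E[\Topt]$ and do not need it to be attained.

\textbf{Assumptions.} In asymptotic statements, $r=\Theta(n)$ and $a_i,\mu_i,\alpha_i=\Theta(1)$. The latter means that all parameters lie in a fixed compact interval $I\subset(0,\infty)$. Since $\E[Y_i^2]^{1/2}\le a_i+\Gamma(1+2/\alpha_i)^{1/2}/\mu_i$, there are constants $a,b>0$ such that
\begin{equation}\label{eq:ab}
Y_i\ge a,\qquad \E[Y_i^2]\le b^2\qquad\text{for all $i$ and $n$.}
\end{equation}

\subsection{Main Results}
Define
\begin{equation}\label{eq:s}
s_i=\max_{y>0}\frac{F_i(y)}{y}=\frac{F_i(\lambda_i)}{\lambda_i},\quad
s=\sum_{i=1}^ns_i,\quad \tau^*=\frac rs .
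\end{equation}
A maximizer $\lambda_i>a_i$ exists because $F_i(y)/y$ is continuous, vanishes on $(0,a_i]$, is positive afterwards and tends to zero at infinity. The Appendix checks that it is the constant $\lambda_i$ of~\cite{hcmm}. HCMM assigns the load $t^*/\lambda_i$ to worker $i$, for a deadline $t^*$ specified in Section~\ref{sec:alt}. Let $\Thcmm$ be its completion time.

\begin{theorem}[{\cite[Theorems 1 and 3]{hcmm}}]\label{thm:main}
For shifted exponential or shifted Weibull run-times with parameters $\Theta(1)$, real loads and $r=\Theta(n)$,
\[
\E[\Thcmm]=\tau^*+o(1),\qquad \E[\Topt]=\tau^*+o(1).
\]
In particular, $\lim_{n\to\infty}\E[\Thcmm]=\lim_{n\to\infty}\E[\Topt]$ whenever either limit exists.
\end{theorem}

\begin{remark}
The assumptions allow $r/s$ to oscillate, so they do not by themselves make the limits exist. The difference of the two expectations tends to zero in every case.
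\end{remark}

The lower bound in Theorem~\ref{thm:main} comes from the following inequality, which needs no asymptotic assumption.

\begin{theorem}\label{thm:lower}
Consider independent run-times as in \eqref{eq:model}, with $a_i\ge a>0$ for all $i$. For every $n$, every $r$ and every allocation $\Bell$,
\[
\E[T(\Bell)]\ge\frac{r}{s+1/a}.
\]
\end{theorem}

\begin{remark}
Under the assumptions of Theorem~\ref{thm:main}, this bound is $\tau^*-\mathcal{O}(1/n)$. The corresponding error in~\cite{hcmm} is of order $(\log n)/\sqrt n$.
\end{remark}

The numerical studies in~\cite{hcmm} use the explicit value $\tau^*$ in place of $t^*$. The last theorem covers this choice as well.

\begin{theorem}\label{thm:closed}
Under the assumptions of Theorem~\ref{thm:main}, let $t=\tau^*+o(1)$. Then the real loads $\ell_i=t/\lambda_i$ satisfy $\E[T(\Bell)]=\tau^*+o(1)$.
\end{theorem}

\section{The HCMM Scheme and Proofs of Theorems \ref{thm:main} and \ref{thm:lower}}\label{sec:proofs}

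In this section, we recall how HCMM is defined, prove the lower bound, and show that HCMM attains it asymptotically.

\subsection{Alternative Formulation via Maximal Aggregate Return}\label{sec:alt}
HCMM is constructed in two steps. The first maximizes $\E[X(t)]$ for a fixed $t$. By \eqref{eq:s}, every load $\ell_i>0$ satisfies
\begin{equation}\label{eq:rate}
\E[X_i(t)]=\ell_iF_i(t/\ell_i)\le s_it\qquad\text{for all } t\ge0,
\end{equation}
with equality when $\ell_i=t/\lambda_i$. The maximizing allocation is therefore $\Bell^*(t)=(t/\lambda_1,\dots,t/\lambda_n)$. Its aggregate return at time $t$ is
\begin{equation}\label{eq:Z}
X^*(t)=tZ,\quad Z=\sum_{i=1}^n\frac{\ind{Y_i\le\lambda_i}}{\lambda_i},\quad \E[Z]=s.
\end{equation}

The second step chooses the smallest deadline $t^*$ subject to
\begin{equation}\label{eq:adm}
\Pr[X^*(t)<r]=o(1/n).
\end{equation}
This is a condition on sequences $t=t(n)$, so minimality must also be understood asymptotically. Call a sequence \emph{admissible} if it satisfies \eqref{eq:adm}. We require only that $t^*$ be admissible and that $t^*\le t+o(1)$ for every admissible $t$. Theorem~\ref{thm:main} holds for every such $t^*$, and Remark~\ref{rem:exist} exhibits one.

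Markov's inequality gives $F_i(2b)\ge1/2$ (compare~\cite{sun}). Together with $\lambda_i>a$, this yields
\begin{equation}\label{eq:order}
\frac1{4b}\le s_i\le\frac1a,\qquad s=\Theta(n),\qquad \tau^*=\Theta(1).
\end{equation}

\subsection{A Lower Bound for Every Load Allocation}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We may assume that $\sum_i\ell_i\ge r$, and we ignore workers with zero load. Write $T=T(\Bell)$, and let
\[
T^{(i)}=\min\Big\{t\ge0:\ \ell_i+\sum_{j\ne i}X_j(t)\ge r\Big\}
\]
be the completion time if worker $i$ answers at time zero. Then $T^{(i)}$ is independent of $T_i$, and
\begin{equation}\label{eq:sandwich}
T^{(i)}\le T\le\max\{T_i,T^{(i)}\}.
\end{equation}
The first inequality holds because $X_i(t)\le\ell_i$. The second holds because, by the time on the right, the master has $\ell_i$ results from worker $i$ and at least $r-\ell_i$ from the others.

Consider the workers that contribute to $X(T)$. If $T_i<T$, then \eqref{eq:sandwich} forces $T^{(i)}=T$, so worker $i$ contributes $X_i(T^{(i)})$. The run-times are independent and continuous, so almost surely at most one worker has $T_i=T$. That worker contributes $\ell_i=T/Y_i\le T/a$. Hence, almost surely,
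\begin{equation}\label{eq:count}
r\le X(T)\le\sum_iX_i(T^{(i)})+\frac Ta .
\end{equation}
By independence, we can condition on $T^{(i)}$ and apply \eqref{eq:rate}:
\[
\E\big[X_i(T^{(i)})\big]\le s_i\,\E[T^{(i)}]\le s_i\,\E[T].
\]
Taking expectations in \eqref{eq:count} gives $r\le(s+1/a)\,\E[T]$.
\end{proof}

\subsection{Asymptotic Optimality of HCMM}
We first bound the cost of missing a deadline.

\begin{lemma}\label{lem:miss}
Let $t,u>0$, and suppose that $\epsilon=\Pr[X(u)<r]<1$ under the allocation $\Bell^*(t)$. If \eqref{eq:ab} holds, then
\[
\E[T(\Bell^*(t))]\le u+\frac{bt}{a}\sqrt{n\epsilon}.
\]
\end{lemma}

\begin{proof}
Write $T=T(\Bell^*(t))$. Since $\epsilon<1$, the total load is at least $r$, so $T\le\max_iT_i$. Every load is at most $t/a$, so $\E[T^2]\le\sum_i\E[T_i^2]\le n(bt/a)^2$. As $\Pr[T>u]=\epsilon$, the Cauchy--Schwarz inequality gives
\[
\E[T]\le u+\E[T\ind{T>u}]\le u+\sqrt{\epsilon\,\E[T^2]}.\qedhere
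\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\Delta=\sqrt{n\log n}/a$ and $t_0=r/(s-\Delta)$. By \eqref{eq:order}, $t_0$ is positive for large $n$ and $t_0=\tau^*+o(1)$. The summands of $Z$ in \eqref{eq:Z} are independent and lie in $[0,1/a]$, so Hoeffding's inequality (see the Appendix) gives
\[
\Pr[X^*(t_0)<r]=\Pr[Z<s-\Delta]\le n^{-2}.
\]
Thus $t_0$ is admissible, and $t^*\le\tau^*+o(1)$. Now apply Theorem~\ref{thm:lower}, and Lemma~\ref{lem:miss} with $u=t=t^*$ and $\epsilon=o(1/n)$:
\begin{align*}
\frac r{s+1/a}&\le\E[\Topt]\le\E[\Thcmm]\\
&\le(1+o(1))\,t^*\le\tau^*+o(1).
\end{align*}
The left-hand side is $\tau^*-o(1)$ by \eqref{eq:order}.
\end{proof}

\begin{remark}\label{rem:exist}
For any admissible $t$, Theorem~\ref{thm:lower} and Lemma~\ref{lem:miss} give $r/(s+1/a)\le(1+o(1))t$, and hence $t_0\le t+o(1)$. So $t_0$ is itself a valid choice of $t^*$.
\end{remark}

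\begin{remark}
The proofs above never use the form of \eqref{eq:model}. Theorems~\ref{thm:main} and~\ref{thm:lower} therefore hold for all independent $Y_i$ that have continuous distribution functions and satisfy \eqref{eq:ab}, with $\lambda_i$ any maximizer in \eqref{eq:s}.
\end{remark}

\section{Generalization to Closed-Form Loads and Proof of Theorem \ref{thm:closed}}

In this section, we drop the requirement that the deadline be admissible. The allocation $\Bell^*(t)$ may then miss its deadline with substantial probability. However, the distribution functions in \eqref{eq:model} are strictly increasing beyond the shift, so a slightly longer wait is enough.

\begin{proof}[Proof of Theorem~\ref{thm:closed}]
Fix $\delta>0$. By \eqref{eq:s} and \eqref{eq:order}, the tuple $(a_i,\mu_i,\alpha_i,\lambda_i)$ lies in the compact set given by $a_i,\mu_i,\alpha_i\in I$ and $a_i\le\lambda_i\le4b$. On this set, $F_i((1+\delta)\lambda_i)-F_i(\lambda_i)$ is a positive continuous function of the tuple. It is thus at least some $c>0$ that does not depend on $i$ or $n$.

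Put $u=(1+\delta)t$. Under the allocation $\Bell^*(t)$, the sum
\[
\frac{X(u)}t=\sum_{i=1}^n\frac{\ind{Y_i\le(1+\delta)\lambda_i}}{\lambda_i}
\]
has mean at least $s+cn/(4b)$, whereas $r/t=s+o(n)$. By Hoeffding's inequality, $\Pr[X(u)<r]$ is exponentially small in $n$. Lemma~\ref{lem:miss} then gives $\E[T(\Bell^*(t))]\le(1+\delta)\tau^*+o(1)$. Since $\delta$ is arbitrary and $\tau^*$ is bounded, this proves the upper bound. The lower bound follows from Theorem~\ref{thm:lower}.
\end{proof}

\section{Conclusion}
In this paper, we gave a short proof that HCMM is asymptotically optimal in the real-load model of~\cite{hcmm}, treating shifted exponential and shifted Weibull run-times together. Letting one worker at a time answer at time zero turns the bound on the expected return at a fixed time into a bound on the expected completion time. This bound holds for all allocations, so the optimal allocation never has to be examined.

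\appendix

\textbf{Hoeffding's Inequality}~\cite{hoeffding}\textbf{:} If $S$ is a sum of $n$ independent random variables with values in $[0,L]$, then for every $\Delta>0$,
\[
\Pr\big[S\le\E[S]-\Delta\big]\le\exp\Big(-\frac{2\Delta^2}{nL^2}\Big).
\]

\textbf{The Constants $\lambda_i$:} We check that \eqref{eq:s} defines the same loads as~\cite{hcmm}. A maximizer $\lambda>a_i$ of $F_i(y)/y$ satisfies $F_i(\lambda)=\lambda F_i'(\lambda)$. With $z=(\mu_i(\lambda-a_i))^{\alpha_i}$, this reads
\[
\frac{e^z-1}{z}=\frac{\alpha_i\lambda}{\lambda-a_i}.
\]
The left side increases with $\lambda$ and the right side strictly decreases, so the maximizer is unique. Multiplying by $z$ gives
\[
e^z=1+\alpha_i\mu_i^{\alpha_i}\lambda(\lambda-a_i)^{\alpha_i-1},
\]
which is the equation defining $\lambda_i$ in~\cite[Section IV]{hcmm}. For $\alpha_i=1$ it becomes $e^{\mu_i\lambda}=e^{a_i\mu_i}(1+\mu_i\lambda)$, the equation in~\cite[Section III-B]{hcmm}.

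\end{document}
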